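# A Sharp Threshold on the Number of Groups for Hierarchical Mixtures of Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning how many components are shared by several samples is a central aim of hierarchical mixture modelling. We determine how many groups the priors of Colombi, Argiento, Camerlenghi and Paci can accommodate before the posterior number of clusters becomes inconsistent. There are $d\to\infty$ groups of size $n\to\infty$, and the prior does not depend on $n$ or $d$. The kernel is regular, correctly specified, and has $s$ parameters. The true group weights are i.i.d. from a bounded density supported inside the simplex. Among priors of full support whose group weights are conditionally i.i.d. and symmetric in the labels, one that is consistent at every such population exists if and only if $\limsup d/\log_2 n\le s/2$. Normalized $1/2$-stable weights attain this limit. For i.i.d. unnormalized weights with density $h$, under mild tail conditions, the threshold is $d=s\log n/\{2\log\sup(h*h/h)\}$. The Hierarchical Mixture of Finite Mixtures fails at some population once $d\ge c\log n$, for any $c>0$, with or without its gamma hyperprior. Under the same tail conditions, multiplying the weights by a factor shared across groups restores consistency for all $d=O(\log n)$ exactly when the group-specific factor is strictly stable.

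*Keywords:* Grouped data, Number of clusters, Partial exchangeability, Posterior consistency, Stable laws.

## 1 Introduction

When several samples are drawn from the same subpopulations in different proportions, analysing them jointly should make those subpopulations easier to count. This paper concerns a family of models in which adding groups can have the opposite effect. We locate the point at which this happens and identify the members of the family that resist it longest.

Colombi et al. (2025) introduced the Hierarchical Mixture of Finite Mixtures (HMFM), a multi-group version of the mixture of finite mixtures (Miller and Harrison, 2018). The groups share a random number of atoms, and each group draws its own symmetric Dirichlet weights. Building on Argiento and De Iorio (2022), they embed the model in the class of Vectors of Normalized Independent Finite Point Processes (Vec-NIFPP), in which the gamma law of the unnormalized weights is replaced by an arbitrary one. Conditional independence of the weights yields an explicit distribution theory and fast samplers. In their experiments the HMFM recovers clusters better than the hierarchical Dirichlet process.

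For one sample, a prior on the number of components leads to consistent estimation of that number (Nobile, 1994; Guha et al., 2021; Miller, 2023). Known failures come from other sources. One is an infinite mixing measure (Miller and Harrison, 2014), where for the Dirichlet process the surplus clusters have vanishing relative size (Ascolani, 2026). Another is a misspecified kernel (Cai et al., 2021). Rousseau and Mengersen (2011) showed that the Dirichlet parameter decides whether an overfitted mixture empties or duplicates its spare components. For grouped data, Nguyen (2016) and Do et al. (2025) obtain contraction rates for the shared parameters, and Wallach et al. (2009) document empirically the drawbacks of symmetric weight priors in topic models. To our knowledge, no threshold on the number of groups is available in this literature.

We study $d\to\infty$ groups of size $n$ under a fixed prior and a correctly specified regular kernel with $s$ parameters. The true weights vary across groups according to an unknown density supported inside the simplex. Our main result is that, once $d$ exceeds $(s/2)\log_2 n$ by a constant factor, every prior with full support and symmetric, conditionally i.i.d. weights overestimates the number of clusters for some population. This covers the Vec-NIFPP with any continuous positive weight density and any conditionally i.i.d. hyperprior. The bound is attained by $1/2$-stable weights. For the univariate normal kernel with unknown mean and variance, the limit is therefore $\log_2 n$ groups.

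The mechanism is duplication. Placing a second atom within $n^{-1/2}$ of a true one costs a prior factor of about $n^{-s/2}$, and this cost is paid once. The duplicated component then receives two weights in every group, which can raise the marginal likelihood by a constant factor per group. Symmetry alone forces this factor to be nearly 2 or more for some population. Balancing $2^d$ against $n^{s/2}$ gives the threshold.

Under mild tail conditions we obtain more precise statements. A variational formula gives the limiting number of clusters when $d/\log n$ converges. The worst-case factor per group equals $\sup(h*h/h)$, where $h$ is the density of the unnormalized weights. This supremum is infinite for gamma weights, so the HMFM is as far from the optimum as possible. Finally, Colombi et al. (2025) suggest multiplying the weights by a shared factor, as in compound random measures (Griffin and Leisen, 2017). We show that this removes the threshold at the logarithmic scale if and only if $h$ is strictly stable.

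Section 2 sets out the model and the notion of consistency. Section 3 contains the general bound and the exact thresholds. Section 4 specializes to the HMFM, and Section 5 treats weights with a shared factor. Section 6 discusses the scope of the results. All proofs are in the Supplementary materials.

## 2 Hierarchical mixtures with many groups

Let $[m]=\{1,\dots,m\}$ and let $\Delta_m\subset\mathbb R^m$ be the closed probability simplex. Call a law on $\Delta_m$ *positive* if it has a density that is bounded away from zero on each compact subset of the interior.

Draw a number of components $M$ together with a possibly random law $\pi$ on $\Delta_M$. Given $(M,\pi)$, draw independently

$$
\tau_1,\dots,\tau_M\overset{\rm iid}{\sim}P_0,\qquad w_1,\dots,w_d\overset{\rm iid}{\sim}\pi .
$$

Then, for $j\in[d]$ and $i\in[n]$, draw labels and observations as

$$
z_{j,i}\mid w_j\overset{\rm ind}{\sim}\mathrm{Categorical}(w_j),\qquad y_{j,i}\mid z_{j,i},\tau\overset{\rm ind}{\sim}f(\cdot\mid\tau_{z_{j,i}}).
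$$

We write $\Pi$ for the joint law of all these variables. The global number of clusters $K$ is the number of distinct labels. Throughout, the law $q_M$ of $M$ charges every positive integer, $\pi$ is almost surely positive, and neither $P_0$ nor the law of $(M,\pi)$ depends on $n$ or $d$.

The prior is *symmetric* if $\pi$ is almost surely invariant under permutations of the coordinates. In a Vec-NIFPP,

$$
w_{j,m}=S_{j,m}\Big/\sum_{m'=1}^M S_{j,m'},\qquad S_{j,m}\overset{\rm ind}{\sim}h(\cdot\mid\gamma_j).
$$

This is a symmetric prior whenever the densities $h(\cdot\mid\gamma)$ are continuous and positive on $(0,\infty)$ and the $\gamma_j$ are equal, or i.i.d. given $M$ and a shared hyperparameter. In that case $\pi$ is the law of $w_j$ with $\gamma_j$ integrated out.

We make two assumptions on the kernel and the base measure.

**(K1)** The parameter space $\Theta$ is open in $\mathbb R^s$, and $P_0$ has a continuous positive density. For each $\theta$, the Hellinger distance between $f(\cdot\mid\theta')$ and $f(\cdot\mid\theta)$ is $O(|\theta'-\theta|)$ as $\theta'\to\theta$.

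**(K2)** For each finite set $\Theta_0=\{\theta^0_1,\dots,\theta^0_k\}\subset\Theta$ there are bounded measurable statistics $\phi(y)\in\mathbb R^k$ and $\chi(y)\in\mathbb R^r$, for some $r$, whose means $u(\theta)$ and $v(\theta)$ under $f(\cdot\mid\theta)$ satisfy

$$
u(\theta^0_l)=e_l,\qquad v(\theta_l^0)=0,\qquad |v(\theta)|\ge\min\{1,\operatorname{dist}(\theta,\Theta_0)\}\quad(\theta\in\Theta).
$$

Here $e_l$ is the $l$-th coordinate vector.

Assumption (K2) is a form of first-order identifiability. Both assumptions hold, with $s=2$, for the univariate normal kernel with a normal-inverse-gamma base measure (Lemma S1).

### 2.1 Consistency and capacity

A *population* consists of $k\ge2$ distinct points $\Theta_0=\{\theta_1^0,\dots,\theta_k^0\}$ and a bounded probability density $\rho$ with compact support in the interior of $\Delta_k$. It generates data by

$$
p_1,\dots,p_d\overset{\rm iid}{\sim}\rho,\qquad y_{j,i}\mid p_j\overset{\rm ind}{\sim}\sum_{l=1}^k p_{j,l}f(\cdot\mid\theta^0_l).
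$$

We denote this law by $\mathbb P^*$. Every group contains every component with weight bounded away from zero, so a single group would suffice to estimate $k$.

All limits are taken as $n\to\infty$ with $d=d_n\to\infty$. An event holds *with high posterior probability* if its posterior probability tends to one in $\mathbb P^*$-probability. A prior is *consistent along* $(d_n)$ if, for every population, $K=k$ with high posterior probability. Its *capacity* is

$$
\mathcal C=\sup\Big\{c\ge0:\ \text{the prior is consistent along every }(d_n)\text{ with }\limsup_n \frac{d_n}{\log n}\le c\Big\},
$$

with $\sup\emptyset=0$.

## 3 Thresholds for Vectors of Normalized Independent Finite Point Processes

### 3.1 A bound for all symmetric priors

The first result needs no tail condition on $q_M$, on the weights or on the hyperprior. It also places no upper bound on $d$.

**Theorem 1 (Universal bound).** *Assume (K1) and (K2), and let the prior be symmetric. Let $k\ge2$ and*

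$$
c>\frac{s}{2\log\{2k/(k+1)\}} .
$$

*There is a population density $\rho$ on $\Delta_k$ such that, for every choice of $\Theta_0$ and every sequence with $\liminf d_n/\log n\ge c$, we have $K>k$ with high posterior probability. In particular, $\mathcal C\le s/(2\log2)$.*

The true components may be arbitrarily well separated. The failure also occurs with nonrandom true weights. Indeed, for each $n$ we can fix $p_1,\dots,p_d$ in the support of $\rho$ so that the conditional mean of $\Pi(K\le k\mid y)$ is at most its unconditional mean.

### 3.2 The limiting number of clusters

For exact results we consider weights obtained by normalizing

$$
S_{j,m}=\xi_mX_{j,m},\qquad X_{j,m}\overset{\rm iid}{\sim}h,
$$

where the $\xi_m$, the $X_{j,m}$ and $M$ are independent. We call such a prior *regular* if the following conditions hold.

**(R1)** $q_M$ has finite moments of all orders.

**(R2)** $h$ is continuous and positive on $(0,\infty)$, and $h(x)\le C\min\{x^{\kappa-1},x^{-\kappa-1}\}$ for some $C$ and some $\kappa\in(0,1)$.

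**(R3)** Either $\xi_m\equiv1$, or the $\xi_m$ are i.i.d. positive variables that charge every open interval of $(0,\infty)$ and have finite moments of all positive and negative orders.

The first case of (R3) is a Vec-NIFPP. We call the second a *compound prior*; log-normal $\xi_m$ are an example. Condition (R2) covers the gamma, inverse Gaussian, log-normal and positive stable densities.

For a map $\sigma:[m]\to[k]$ and $w\in\Delta_m$, let $\sigma w\in\Delta_k$ have entries $(\sigma w)_l=\sum_{i:\sigma(i)=l}w_i$. Let $G_{\sigma,\xi}$ be the law of $\sigma w_j$ given $M=m$ and $\xi=(\xi_1,\dots,\xi_m)$. For $m\ge k$, define

$$
D(m)=\inf_{\sigma,\xi}\mathrm{KL}(\rho\,\|\,G_{\sigma,\xi}),\qquad J_c(m)=\frac{sm}{2}+c\,D(m).
$$

The infimum runs over surjective $\sigma$. It uses $\xi=(1,\dots,1)$ for a Vec-NIFPP and all $\xi\in(0,\infty)^m$ for a compound prior. Since $0\le D(m)<\infty$, the set $\mathcal M_c$ of minimizers of $J_c$ is finite and nonempty.

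**Theorem 2 (Limiting number of clusters).** *Assume (K1) and (K2), let the prior be regular, and let $d_n/\log n\to c\in[0,\infty)$. For every population and every $\delta>0$, the following hold with high posterior probability:*

*(i) $K=M\in\mathcal M_c$;*

*(ii) the Hausdorff distance between $\{\tau_1,\dots,\tau_M\}$ and $\Theta_0$ is at most $n^{-1/2+\delta}$;*

*(iii) if $c>0$ and $\xi_m\equiv1$, every cluster contains at least $\beta nd$ observations, for some constant $\beta>0$.*

Thus the surplus clusters are copies of true ones. Under a Vec-NIFPP each contains a positive fraction of the data, so discarding clusters of vanishing relative size does not repair the count. In the setting of Theorem 2, merging atoms that lie within $n^{-1/4}$ of each other does.

### 3.3 Exact capacity and optimal weights

The worst case of Theorem 2 depends on $h$ only through

$$
\lambda(h)=\sup_{x>0}\frac{(h*h)(x)}{h(x)} .
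$$

If $X,X'$ are independent with density $h$, then $\mathbb P(X+X'>x)\ge2\mathbb P(X>x)-\mathbb P(X>x)^2$. Letting $x\to\infty$ shows that $\lambda(h)\ge2$. This is the constant familiar from the theory of convolution tails (Foss and Korshunov, 2007).

**Theorem 3 (Capacity).** *Under (K1) and (K2), a regular Vec-NIFPP has capacity*

$$
\mathcal C=\frac{s}{2\log\lambda(h)},
$$

*understood as zero when $\lambda(h)=\infty$. If $\lambda(h)$ is finite and the supremum is not attained, the prior is also consistent when $\limsup d_n/\log n=\mathcal C$.*

Consider the $1/2$-stable density $h_0(x)=(4\pi)^{-1/2}x^{-3/2}e^{-1/(4x)}$, with Laplace transform $e^{-\sqrt t}$. Its exponential tilts are the inverse Gaussian densities. Direct computation gives the following table.

| Unnormalized weights | $(h*h)(x)/h(x)$ | Capacity |
|---|---|---|
| $\mathrm{Gamma}(\gamma,1)$ | $x^\gamma\,\Gamma(\gamma)/\Gamma(2\gamma)$ | $0$ |
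| Inverse Gaussian, $e^{\alpha-\alpha^2x}h_0(x)$, $\alpha>0$ | $2e^{\alpha-3/(4x)}$ | $s/\{2(\alpha+\log2)\}$ |
| $1/2$-stable, $h_0$ | $2e^{-3/(4x)}$ | $s/(2\log2)$ |

Stable and inverse Gaussian weights have been used for a single sample by Argiento and De Iorio (2022) and Iwashige and Hashimoto (2025), respectively. The last row matches the bound of Theorem 1.

**Corollary 1 (Sharp threshold).** *Assume (K1) and (K2), and let $d_n\to\infty$. A symmetric prior that is consistent along $(d_n)$ exists if and only if*

$$
\limsup_{n\to\infty}\frac{d_n}{\log_2n}\le\frac s2 .
$$

*In that case, any Vec-NIFPP with weight density $h_0$ that satisfies (R1) is such a prior.*

## 4 Consequences for the HMFM model

### 4.1 Fixed hyperparameters

In the HMFM, $M-1\sim\mathrm{Poisson}(\Lambda)$ and $w_j\sim\mathrm{Dir}_M(\gamma_j,\dots,\gamma_j)$.

**Corollary 2.** *Assume (K1) and (K2), and let $d_n\to\infty$. The HMFM with fixed $\Lambda$ and fixed $\gamma_j\equiv\gamma$ is consistent along $(d_n)$ if and only if $d_n=o(\log n)$.*

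Theorem 2 can be evaluated by hand in simple cases. Take $\gamma=1$, two normal components, $p_{j,1}$ uniform on $[0.9,0.95]$, and $d\sim2\log n$. The aggregated laws are $\mathrm{Beta}(m_1,m_2)$ with $m_1+m_2=m$. Put $\tilde J=J_2-2\int\rho\log\rho$.

- For $m=2$, we have $\tilde J(2)=2$.
- The $\mathrm{Beta}(2,1)$ density gives $\tilde J(3)\le3-2\log1.8<2$.
- For $m=4$, all three beta densities are below $e$ on $[0.9,0.95]$, so $\tilde J(4)>2$.
- For $m\ge5$, the densities are at most $m-1$, so $\tilde J(m)\ge m-2\log(m-1)>2$.

The posterior therefore concentrates on exactly three clusters, however far apart the two true components are.

### 4.2 Hyperpriors

Colombi et al. (2025) recommend the hyperprior

$$
\gamma_j\mid\Lambda\overset{\rm iid}{\sim}\mathrm{Gamma}(a_\gamma,\Lambda b_\gamma),\qquad\Lambda\sim\mathrm{Gamma}(a_\Lambda,b_\Lambda).\tag{1}
$$

It allows the dispersion of the weights to be learned across groups, but it does not raise the capacity.

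**Theorem 4 (HMFM with hyperprior).** *Assume (K1) and (K2), and consider the HMFM with hyperprior (1) for any fixed $a_\gamma,b_\gamma,a_\Lambda,b_\Lambda>0$. Take any population with $k\ge4$ whose density $\rho$ is supported in $\{p:p_1\ge1/2,\ \min_lp_l\ge1/(4k)\}$. If*

$$
\liminf_n\frac{d_n}{\log n}>\frac{2s}{\log\{(k+1)/4\}},
$$

*then $K>k$ with high posterior probability. In particular, $\mathcal C=0$.*

## 5 Weights with a shared factor

A compound prior is not symmetric in the sense of Section 2, because the factors $\xi_m$ can favour the same component in every group. This alone is not enough. Duplicating an atom changes the shape of the law of its unnormalized weight as well as the scale, and $\xi_m$ can only reproduce a change of scale.

Recall that $h$ is *strictly stable* if, for all $a,b>0$ and independent $X,X'\sim h$, the variable $aX+bX'$ is distributed as a positive multiple of $X$. On $(0,\infty)$ these are the densities with Laplace transform $\exp(-\beta t^\alpha)$, where $\beta>0$ and $0<\alpha<1$.

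**Theorem 5 (Compound priors).** *Under (K1) and (K2), a regular compound prior has $\mathcal C=\infty$ if and only if $h$ is strictly stable.*

With gamma variables $X_{j,m}$, the compound construction still fails for some population at a constant multiple of $\log n$ groups. With stable variables, it is consistent along every sequence $d_n\to\infty$ with $d_n=O(\log n)$.

## 6 Discussion

The symmetry and conditional independence that make the Vec-NIFPP tractable limit it to $(s/2)\log_2n$ groups, if the number of clusters is to be recovered for every population. The choice of the unnormalized weights decides how much of that range is available. Since the optimal prior is itself a Vec-NIFPP, the general partition and posterior formulas of Colombi et al. (2025) apply to it.

The threshold lies at a practically relevant scale. Their shot put study has $15$ groups of at most $403$ athletes, and $\log_2403<9$. Our results are asymptotic and worst-case, however, and imply nothing about that particular analysis.

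Several questions remain open. The constant in Corollary 1 is sharp when consistency is required for all $k$. For a single $k$, we only show that the best constant for $d/\log n$ lies between $s/(2\log2)$ and $s/[2\log\{2k/(k+1)\}]$. Our consistency statements use equal group sizes and absolutely continuous true weights. Hyperparameters tuned to $n$ or $d$ are not covered, nor are repulsive priors on the atoms, and either would change the cost of duplication. Finally, we do not know how far beyond the logarithmic scale the stable compound prior remains consistent.

---

# Supplementary materials

## S1 Preliminary results

The letter $C$ denotes constants that do not depend on $n$, and bounds involving $n$ are meant for large $n$. We identify laws with their densities and write $\sigma\pi$ for the law of $\sigma w$ when $w\sim\pi$. If $\pi$ is positive and $\sigma$ is surjective, then $\sigma\pi$ is positive. To see this, integrate over the part of the fibre $\{w:\sigma w=p\}$ on which $w_i\ge p_{\sigma(i)}/(2m)$ for all $i$. We denote by $\sigma_*:[k+1]\to[k]$ the map that fixes $[k]$ and sends $k+1$ to $1$.

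For $x_1,\dots,x_d\in\mathbb R^k$, let $W\{x_j\}$ be the $1$-Wasserstein distance between their empirical law and $\rho$. Then

$$
|W\{x_j\}-W\{x'_j\}|\le d^{-1}\sum_j|x_j-x_j'| .
$$

### S1.1 The normal kernel

**Lemma S1.** *The kernel $\mathrm N(\mu,\varsigma)$, with mean and variance $(\mu,\varsigma)\in\mathbb R\times(0,\infty)$, satisfies (K2) and the Hellinger condition in (K1).*

*Proof.* The Hellinger condition follows from the closed form of the distance between two normal laws.

At distinct parameter values, the functions $f$, $\partial_\mu f$ and $\partial_\varsigma f$ are jointly linearly independent. Indeed, they equal $f$ times polynomials of degrees $0$, $1$ and $2$, and the ratio of two distinct normal densities tends to $0$ or $\infty$ at least exponentially as $y\to+\infty$. In particular, a statistic $\phi$ as in (K2) exists.

Let $\mathcal V$ be the space of continuous functions on the one-point compactification of $\mathbb R$ that have mean zero under every $f(\cdot\mid\theta_l^0)$. A finite signed measure annihilates $\mathcal V$ only if it lies in the span of these $k$ laws. No nonzero directional derivative of $f$ at $\theta^0_l$ lies in that span. Hence finitely many functions in $\mathcal V$ have a mean vector whose Jacobian is injective at every $\theta_l^0$. The norm of this mean vector is at least $C^{-1}\operatorname{dist}(\theta,\Theta_0)$ on an open neighbourhood of $\Theta_0$.

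The normal laws with parameter outside this neighbourhood, together with all point masses on the compactification, form a weakly compact set. None of its members annihilates $\mathcal V$. By compactness, finitely many further functions in $\mathcal V$ keep the mean vector bounded away from zero on this set. Collecting all the chosen functions and rescaling gives $\chi$. ∎

### S1.2 Relative entropy

If $\rho\le B$ and $g,g'\ge b>0$ on the support of $\rho$, then

$$
|\mathrm{KL}(\rho\|g)-\mathrm{KL}(\rho\|g')|\le(B/b)\,\|g-g'\|_1,\tag{S1}
$$

because the logarithm is $1/b$-Lipschitz on $[b,\infty)$.

We also use the Donsker–Varadhan formula (Dembo and Zeitouni, 1998, Section 6.2):

$$
\mathrm{KL}(\rho\|G)=\sup_{\varphi\in C(\Delta_k)}\Big\{\int\varphi\,d\rho-\log\int e^\varphi\,dG\Big\}.
$$

By uniform approximation, Lipschitz functions $\varphi$ suffice. The formula shows that $\mathrm{KL}(\rho\|\cdot)$ is weakly lower semicontinuous. It also gives a uniform version of Sanov's upper bound.

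**Lemma S2.** *Let $\mathcal G$ be a weakly compact set of laws on $\Delta_k$, let $b<\infty$ satisfy $\mathrm{KL}(\rho\|G)\ge b$ on $\mathcal G$, and let $\eta_n\to0$. Then*

$$
\sup_{G\in\mathcal G}G^{\otimes d}\big(W\{x_j\}\le\eta_n\big)\le e^{-bd+o(d)} .
$$

*Proof.* Fix $b'<b$. The open sets $\{G:\int\varphi\,d\rho-\log\int e^\varphi dG>b'\}$, with $\varphi$ Lipschitz, cover $\mathcal G$. Choose a finite subcover. On the event considered, each chosen $\varphi$ satisfies $d^{-1}\sum_j\varphi(x_j)\ge\int\varphi\,d\rho-C\eta_n$. Markov's inequality for $\exp\sum_j\varphi(x_j)$ bounds the probability by $e^{-b'd+C\eta_nd}$, uniformly in $G$. Now let $b'\uparrow b$. ∎

### S1.3 Reduction to prior probabilities

Put $\varepsilon_n=n^{-1/2}\log n$, and let $\hat w_{j,m}$ be the proportion of observations in group $j$ with label $m$. Given a sequence $\eta_n\to0$, let $T_n$ be the event that the following hold for both $\omega=w$ and $\omega=\hat w$:

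$$
\Big|\sum_m\omega_{j,m}v(\tau_m)\Big|\le2\varepsilon_n\quad\text{for all but at most }\eta_nd\text{ groups},\tag{T1}
$$

$$
W\Big\{\sum_m\omega_{j,m}u(\tau_m)\Big\}\le\eta_n.\tag{T2}
$$

This event involves only latent variables. The next lemma is a change-of-measure argument in the spirit of the remote contiguity of Kleijn (2021).

**Lemma S3.** *For each population and each $d_n\to\infty$, the sequence $\eta_n\to0$ can be chosen so that the following holds. Suppose that $\sigma:[m_1]\to[k]$ and $a<\infty$ satisfy*

$$
\Pi\big(M=m_1,\ \mathrm{KL}(\rho\|\sigma\pi)<a\big)>0,\tag{S2}
$$

*and put $\ell_n=(nd^2)^{-sm_1/2}e^{-ad}$. If events $F_n$ satisfy $\Pi(F_n\cap T_n)=o(\ell_n)$, then $\Pi(F_n\mid y)\to0$ in $\mathbb P^*$-probability.*

*Proof. Step 1: typical data.* Let $\bar\phi_j$ and $\bar\chi_j$ be the sample means of $\phi$ and $\chi$ in group $j$. For independent observations, Hoeffding's inequality shows that $(\bar\phi_j,\bar\chi_j)$ is farther than $\varepsilon_n$ from its mean with probability at most $\zeta_n=C\exp\{-(\log n)^2/C\}$.

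Under $\mathbb P^*$ and given $p_j$, that mean is $(p_j,0)$. Moreover, $W\{p_j\}\to0$ in probability. Hence there is $\delta_n\to0$, which we may take to satisfy $\delta_n\ge(\log n)^{-1/2}$, such that the data event

$$
E_n=\big\{\#\{j:|\bar\chi_j|>\varepsilon_n\}\le\delta_nd,\ \ W\{\bar\phi_j\}\le\delta_n\big\}
$$

has $\mathbb P^*(E_n)\to1$.

Under $\Pi$, call group $j$ *exceptional* if $(\bar\phi_j,\bar\chi_j)$ is farther than $\varepsilon_n$ from $\sum_m\omega_{j,m}(u(\tau_m),v(\tau_m))$ for $\omega=w$ or for $\omega=\hat w$. Given $(M,\tau,w)$, groups are exceptional independently, each with probability at most $2\zeta_n$. For $\hat w$, this uses Hoeffding's inequality conditionally on the labels.

Set $\eta_n=C(\delta_n+\varepsilon_n)$ with $C$ large. If $E_n$ holds and at most $\delta_nd$ groups are exceptional, then $T_n$ holds, since $\phi$ is bounded. Therefore

$$
\Pi(E_n\setminus T_n)\le2^d(2\zeta_n)^{\delta_nd}\le\exp\{-d(\log n)^{3/2}/C\}=o(\ell_n).\tag{S3}
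$$

*Step 2: a lower bound on the prior predictive law.* Condition on a pair $(M,\pi)$ in the event in (S2). The atoms satisfy $|\tau_m-\theta^0_{\sigma(m)}|\le n^{-1/2}d^{-1}$ for all $m$ with probability at least $C^{-1}(nd^2)^{-sm_1/2}$.

Fix such atoms and any weights, and put $p_j=\sigma w_j$. By (K1) and joint convexity, the squared Hellinger distance between the model density in group $j$ and $\sum_lp_{j,l}f(\cdot\mid\theta_l^0)$ is at most $C/(nd^2)$. The two laws of all $nd$ observations are thus within $Cd^{-1/2}$ in total variation. With $g=\sigma\pi$, every data event $B$ satisfies

$$
\begin{aligned}
\Pi(B\mid M,\pi,\tau)&\ge\int\big(\mathbb P^*(B\mid p_1,\dots,p_d)-Cd^{-1/2}\big)_+\,dg^{\otimes d}\\
&\ge e^{-ad}\Big\{\mathbb P^*(B)-Cd^{-1/2}-\mathbb P^*\Big(\sum_j\log\frac{\rho(p_j)}{g(p_j)}>ad\Big)\Big\}.
\end{aligned}
$$

For each such $\pi$, the last probability tends to zero by the law of large numbers. Integrating over $\tau$ and $\pi$, and using dominated convergence, we obtain uniformly in $B$

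$$
\mathbb P^*(B)\le C\,\Pi(B)/\ell_n+o(1).\tag{S4}
$$

*Step 3: conclusion.* For $t>0$, let $B_n=E_n\cap\{\Pi(F_n\mid y)>t\}$. By (S3), $t\,\Pi(B_n)\le\Pi(F_n\cap E_n)=o(\ell_n)$. By (S4), $\mathbb P^*(B_n)\to0$. Since $\mathbb P^*(E_n)\to1$, the claim follows. ∎

### S1.4 Configurations with at most $k$ clusters

Let $\eta_n'=\eta_n+C\varepsilon_n$ with $C$ large. Let $A_n$ be the event that $K=k$ and that the allocated labels can be listed as $i_1,\dots,i_k$ so that

$$
W\{(\omega_{j,i_1},\dots,\omega_{j,i_k})\}\le\eta_n'
$$

holds for $\omega=\hat w$ and, when $M=k$, also for $\omega=w$. This event does not involve the atoms.

**Lemma S4.** *Suppose that (S2) holds with $m_1=k+1$, and that $\Pi(A_n)\le e^{-bd+o(d)}$ for some $b>a$. If $\liminf d/\log n>s/\{2(b-a)\}$, then $K>k$ with high posterior probability.*

*Proof.* The support of $\rho$ contains $k$ linearly independent points. Choose open balls $B_1,\dots,B_k\subset\mathbb R^k$ around them, so small that every matrix with $l$-th row in $B_l$ for all $l$ has an inverse of norm at most $C$.

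Work on $T_n\cap\{K\le k\}$. By (T2), the fraction of groups with $\sum_m\hat w_{j,m}u(\tau_m)\in B_l$ is bounded away from zero. For each $l$ we can therefore choose such a group $j_l$ that also satisfies the inequality in (T1) for $\hat w$.

Let $\Omega$ be the $k\times K$ matrix of the frequencies of the allocated labels in these groups. Let $U$ and $V$ have rows $u(\tau_m)$ and $v(\tau_m)$, with $m$ ranging over the allocated labels. Then $\Omega U$ has a bounded inverse and $\|\Omega V\|\le C\varepsilon_n$. It follows that $K=k$, and that

$$
\Omega^{-1}=U(\Omega U)^{-1}\quad\text{and}\quad U^{-1}=(\Omega U)^{-1}\Omega
$$

are bounded. Hence $\|V\|\le C\varepsilon_n$. By (K2), every allocated atom lies within $C\varepsilon_n$ of $\Theta_0$.

By (K1), $u$ is Lipschitz at the points of $\Theta_0$. Each row of $U$ is thus within $C\varepsilon_n$ of a coordinate vector. These coordinate vectors are distinct because $U^{-1}$ is bounded. Now (T2) implies $A_n$.

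Given $(M,\pi,w,z)$, the allocated atoms are i.i.d. from $P_0$. Consequently

$$
\Pi(T_n\cap\{K\le k\})\le C\varepsilon_n^{sk}\,\Pi(A_n)\le\ell_n\exp\Big\{\frac s2\log n-(b-a)d+o(d)\Big\}=o(\ell_n).
$$

Lemma S3 completes the proof. ∎

## S2 Proofs of the main results

### S2.1 Proof of Theorem 1

Choose $a$ with $\log\{(k+1)/2\}<a<\log k$ and $c>s/\{2(\log k-a)\}$. Choose $t$ with $e^{-a}<t<2/(k+1)$. We construct $\rho$ so that Lemma S4 applies with $b=\log k$.

*Construction of $\rho$.* Let $O$ be the set of interior points of $\Delta_k$ with $p_1>\max_{l>1}p_l$, and let $O_i\uparrow O$ be compact sets. On $\{M=k+1\}$, put $g_\pi=\sigma_*\pi$. By symmetry and absolute continuity, the largest of the $k+1$ weights has label $1$ or $k+1$ with probability $2/(k+1)$. Hence

$$
\int_Og_\pi\ge\frac2{k+1}>t .
$$

For almost every $\pi$ there are thus integers $i$ and $B$ such that $g_\pi\ge1/B$ on $O_i$ and $\int_{O_i}\min(g_\pi,B)>t$. There are countably many pairs $(i,B)$, so one pair works on an event of positive prior probability.

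Choose $\delta>0$ with $-\log t+B^2\delta/t<a$. Since $L^1(\Delta_k)$ is separable, there is a smaller event $\Gamma$, still of positive probability, on which the densities $g_\pi$ are within $\delta$ of each other in $L^1$. Let $g$ be one of them, and set

$$
\rho\propto\mathbf 1_{O_i}\min(g,B).
$$

This is a population density with $\rho\le g/t$ and $\rho\le B/t$. Thus $\mathrm{KL}(\rho\|g)\le-\log t$. By (S1), $\mathrm{KL}(\rho\|g_\pi)<a$ on $\Gamma$, which proves (S2).

*The bound on $\Pi(A_n)$.* The set $O_i$ has positive distance from $\{p\in\Delta_k:p_1\le\max_{l>1}p_l\}$. On $A_n$, the label $i_1$ is therefore the unique most frequent label in at least $d'=\lceil(1-C\eta_n')d\rceil$ groups.

Given $(M,\pi)$, the groups' labels are independent. By symmetry, a specified label is the unique most frequent one in a specified group with probability at most $1/M$. Since $M\ge k$ on $A_n$,

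$$
\Pi(A_n)\le\sup_{m\ge k}\ m\binom d{d'}m^{-d'}=\binom d{d'}k^{1-d'}=e^{-d\log k+o(d)} .
$$

Lemma S4 gives the first assertion. Letting $k\to\infty$ gives the bound on $\mathcal C$. ∎

### S2.2 Proof of Theorem 2

Let $J^*=\min J_c$. Choose $m_1\in\mathcal M_c$ and $a>D(m_1)$ with $c\{a-D(m_1)\}<1$. Then $\mathrm{KL}(\rho\|G_{\sigma,\xi})<a$ for some $\sigma$ and $\xi$. For a Vec-NIFPP this is (S2).

For a compound prior, the density of $G_{\sigma,\xi}$ is $L^1$-continuous in $\xi$ by Scheffé's lemma. Since $h$ is continuous and positive, this density is also bounded below on the support of $\rho$, locally uniformly in $\xi$. By (S1), the strict inequality persists on a neighbourhood of $\xi$, so (S2) holds again. In both cases,

$$
\ell_n=n^{-J^*-c\{a-D(m_1)\}+o(1)} .
$$

Call an event *negligible* if its prior probability is $O(n^{-A})$ for every $A$. It suffices to prove the theorem for small $\delta\in(0,1/4)$. Put

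$$
r_n=n^{-1/2+\delta},\qquad t=n^{\delta/3},\qquad N=t^{\kappa/3}.
$$

By (R1) and (R3), outside a negligible event we have $M\le N$ and $\xi_m\in[1/N,N]$ for all $m\le M$. In Steps 1 and 2 we condition on such values and on the atoms.

By (R2), $\int_Ih\le C|I|^\kappa$ for every interval $I$, and $\int_x^\infty h\le Cx^{-\kappa}$. Hence

$$
\Pi\Big(\sum_mX_{j,m}>t\Big)\le CN(N/t)^\kappa\le\frac CN,\qquad\int_Ih\le\frac CN\quad\text{if }|I|\le N^2/t.\tag{S5}
$$

*Step 1: every atom is near $\Theta_0$.* Suppose that some atom, say $\tau_1$, is farther than $r_n$ from $\Theta_0$. Let $b_m=\langle v(\tau_m),v(\tau_1)\rangle/|v(\tau_1)|$. Then $b_1\ge r_n$ by (K2).

If group $j$ satisfies the inequality in (T1) for $w$, and $\sum_mX_{j,m}\le t$, then

$$
\Big|\xi_1b_1X_{j,1}+\sum_{m>1}\xi_mb_mX_{j,m}\Big|\le2\varepsilon_nNt .
$$

Given $(X_{j,m})_{m>1}$, this confines $X_{j,1}$ to an interval of length at most $4N^2t\varepsilon_n/r_n\le N^2/t$. By (S5), each group satisfies the inequality in (T1) with probability at most $C/N$, independently of the others.

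On $T_n$ at least half of the groups satisfy it. This has probability at most $2^d(C/N)^{d/2}$, which is negligible because $d\to\infty$.

*Step 2: every component is allocated.* If $w_{j,m}\le n^{-1/2}$ and $\sum_{m'}X_{j,m'}\le t$, then $X_{j,m}\le N^2tn^{-1/2}\le N^2/t$. By (S5), label $m$ is absent from group $j$ with probability at most $C/N+e^{-\sqrt n}$. Thus $\{K<M\}$ has conditional probability at most $N(C/N)^d$, and it is negligible.

*Step 3: the number of components.* For $\sigma:[m]\to[k]$, let $F_{m,\sigma}$ be the event that $M=m$ and $|\tau_i-\theta^0_{\sigma(i)}|\le r_n$ for all $i$. By Step 1, these events cover $T_n$ up to a negligible event. Moreover, $\Pi(F_{m,\sigma})\le(Cr_n^s)^m$. Fix $m_0$ with $sm_0/4>J^*+1$. Then

$$
\sum_{m>m_0}\sum_\sigma\Pi(F_{m,\sigma})\le\sum_{m>m_0}(kCr_n^s)^m=O(n^{-sm_0/4})=o(\ell_n).
$$

Let $m\le m_0$. On $F_{m,\sigma}\cap T_n$, condition (T2) gives $W\{\sigma w_j\}\le\eta_n+Cr_n$. This is impossible if $\sigma$ is not surjective, because $\sigma w_j$ then lies on the boundary of $\Delta_k$.

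For surjective $\sigma$ we apply Lemma S2, conditionally on $\xi$. For a Vec-NIFPP, the set $\mathcal G$ is a singleton. For a compound prior, $G_{\sigma,\xi}$ is unchanged when $\xi$ is rescaled, and it extends weakly continuously to $\xi\in\Delta_m$. We take the compact set $\mathcal G=\{G_{\sigma,\xi}:\xi\in\Delta_m\}$. A vector $\xi$ with zero entries gives either a law on the boundary of $\Delta_k$ or a law of the same type with fewer components.

In both cases, $\mathrm{KL}(\rho\|G)\ge\underline D(m):=\min_{k\le m'\le m}D(m')$ on $\mathcal G$. Atoms and weights are independent given $M$, so

$$
\Pi(F_{m,\sigma}\cap T_n)\le n^{-sm/2-c\underline D(m)+sm\delta+o(1)} .
$$

If $m\notin\mathcal M_c$, then

$$
\frac{sm}2+c\underline D(m)=\min_{k\le m'\le m}\Big\{J_c(m')+\frac{s(m-m')}2\Big\}>J^* .
$$

Only finitely many pairs $(m,\sigma)$ are involved. For $\delta$ and $a-D(m_1)$ small enough, all these probabilities with $m\notin\mathcal M_c$ are $o(\ell_n)$. Lemma S3 now gives (i) and (ii).

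*Step 4: cluster sizes.* Let $c>0$ and $\xi_m\equiv1$. Given $\epsilon>0$, choose $\beta>0$ so that $\Pi(w_{j,1}\le3\beta\mid M=m)<\epsilon$ for all $m\le m_0$. For large $n$, we then have $\Pi(\hat w_{j,1}\le2\beta\mid M=m)\le\epsilon$.

A label with fewer than $\beta nd$ observations has frequency at most $2\beta$ in at least half of the groups. The prior probability that $M\le m_0$ and such a label exists is at most $m_02^d\epsilon^{d/2}$. Since $c>0$, this is $o(\ell_n)$ for small $\epsilon$. Lemma S3 gives (iii). ∎

Theorems 1 and 2 also hold along subsequences, since $d_n$ can be redefined off the subsequence. We use this below without further mention.

### S2.3 Proof of Theorem 3

Write $\lambda=\lambda(h)$, and let $g_\sigma$ be the density of $G_{\sigma,(1,\dots,1)}$. By symmetry, $D(k)=\mathrm{KL}(\rho\|g_{\rm id})$.

*Consistency.* Let $\lambda<\infty$. By induction, $h^{*r}\le\lambda^{r-1}h$. If the fibres of a surjection $\sigma:[m]\to[k]$ have sizes $r_1,\dots,r_k$, the aggregated unnormalized weights have joint density

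$$
\prod_{l=1}^kh^{*r_l}(x_l)\le\lambda^{m-k}\prod_{l=1}^kh(x_l).\tag{S6}
$$

Normalization preserves this inequality between measures, so $g_\sigma\le\lambda^{m-k}g_{\rm id}$. Hence $D(m)\ge D(k)-(m-k)\log\lambda$, and

$$
J_c(m)-J_c(k)\ge(m-k)\Big(\frac s2-c\log\lambda\Big).
$$

Thus $\mathcal M_c=\{k\}$ for every population when $c<s/(2\log\lambda)$.

If the supremum defining $\lambda$ is not attained, then (S6) is strict everywhere for $m>k$. It follows that $g_\sigma<\lambda^{m-k}g_{\rm id}$ almost everywhere, and the bound on $D(m)$ is strict. In that case $\mathcal M_c=\{k\}$ also for $c=s/(2\log\lambda)$. Consistency follows from Theorem 2, applied along subsequences on which $d_n/\log n$ converges.

*Inconsistency.* The scale lost in normalization can be recovered when $k$ is large. Let $\mu$ be the median of $h$, which is unique, and define

$$
R_k(p)=\frac{\mu\,p_1}{\operatorname{median}(p_2,\dots,p_k)} .
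$$

If $Y>0$ and $X_2,X_3,\dots$ are i.i.d. from $h$, then

$$
p\propto(Y,X_2,\dots,X_k)\quad\Longrightarrow\quad R_k(p)\to Y\ \text{ almost surely as }k\to\infty.\tag{S7}
$$

Let $1<\lambda'<\lambda\le\infty$. By Fatou's lemma, $h*h$ is lower semicontinuous, so $h*h>\lambda'h$ on some open interval $I$. Apply (S7) with $Y\sim h*h$ and with $Y\sim h$. This gives

$$
\lim_{k\to\infty}\int_{\{R_k\in I\}}(g_{\sigma_*}-\lambda'g_{\rm id})=\int_I(h*h-\lambda'h)>0 .
$$

For some $k$, we therefore have $g_{\sigma_*}>\lambda'g_{\rm id}$ on a compact set of positive measure in the interior of $\Delta_k$. Let $\rho$ be uniform on that set. Then $D(k+1)\le D(k)-\log\lambda'$, so $k\notin\mathcal M_c$ whenever $c>s/(2\log\lambda')$.

Letting $\lambda'\uparrow\lambda$ and applying Theorem 2, we see that the prior is inconsistent along every sequence for which $d_n/\log n$ has a finite limit larger than $s/(2\log\lambda)$. ∎

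### S2.4 Proofs of Corollaries 1 and 2

The density $h_0$ satisfies (R2) with $\kappa=1/2$. By stability, $(h_0*h_0)(x)=h_0(x/4)/4=2e^{-3/(4x)}h_0(x)$. Thus $\lambda(h_0)=2$, and the supremum is not attained. Theorem 3 gives sufficiency in Corollary 1. For necessity, apply Theorem 1 with large $k$ along a subsequence on which $d_n/\log n$ stays above a constant larger than $s/(2\log2)$.

In Corollary 2, sufficiency follows from Theorem 2, because $\mathcal M_0=\{k\}$. If $d_n\ne o(\log n)$, then $d_n/\log n\to c\in(0,\infty]$ along a subsequence. For finite $c$, use the last sentence of Section S2.3 with $\lambda=\infty$. For $c=\infty$, use Theorem 1. ∎

### S2.5 Proof of Theorem 4

Let $t_\gamma$ and $\tilde t_\gamma$ be the densities of $\mathrm{Dir}_k(\gamma,\dots,\gamma)$ and $\mathrm{Dir}_k(2\gamma,\gamma,\dots,\gamma)$. Let $g_\Lambda$ and $\tilde g_\Lambda$ be their mixtures over $\gamma\sim\mathrm{Gamma}(a_\gamma,\Lambda b_\gamma)$. Then $\pi=g_\Lambda$ when $M=k$, and $\sigma_*\pi=\tilde g_\Lambda$ when $M=k+1$. The digamma function $\psi$ satisfies the standard inequality

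$$
\psi'(x)\ge\frac1x+\frac1{2x^2}.\tag{S8}
$$

*Step 1: the best fit with $k$ components.* As $\Lambda\to0$, the law $g_\Lambda$ converges weakly to the point mass at the barycentre. As $\Lambda\to\infty$, it converges to the uniform law on the vertices. Adding these two limits gives a weakly compact family, and $\mathrm{KL}(\rho\|\cdot)$ is infinite at both. Hence $b=\min_\Lambda\mathrm{KL}(\rho\|g_\Lambda)$ is finite and is attained at some $\Lambda^*\in(0,\infty)$.

Let $\mathbb E$ denote expectation when $p\sim\rho$ and, given $p$, the variable $\gamma$ has density proportional to $t_\gamma(p)$ times the $\mathrm{Gamma}(a_\gamma,\Lambda^*b_\gamma)$ density.

The functions $t_\gamma(p)$, $\gamma t_\gamma(p)$ and $\gamma\,\partial_\gamma t_\gamma(p)$ are bounded for $\gamma>0$ and $p$ in the support of $\rho$. Indeed, they are $O(\gamma^{k-1})$ as $\gamma\to0$. As $\gamma\to\infty$, Stirling's formula bounds them by a polynomial times $(\prod_lkp_l)^\gamma$, and $\prod_lkp_l$ is bounded above by a constant smaller than one on the support.

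We may therefore differentiate $\mathrm{KL}(\rho\|g_\Lambda)$ under the integral. Since $1/\Lambda$ is a scale parameter for $\gamma$, stationarity at $\Lambda^*$ reads

$$
\mathbb E\big[\gamma\,\partial_\gamma\log t_\gamma(p)\big]=0 .
$$

By (S8) and $p_l\ge1/(4k)$,

$$
\gamma\,\partial_\gamma\log t_\gamma(p)=k\gamma\{\psi(k\gamma)-\psi(\gamma)\}+\gamma\sum_l\log p_l\ \ge\ \frac{k-1}2-k\gamma\log4 .
$$

For $k\ge4$, it follows that $\mathbb E\gamma\ge(k-1)/(2k\log4)>1/4$.

*Step 2: the gain from one duplicate.* By (S8) and $p_1\ge1/2$,

$$
\log\frac{\tilde t_\gamma(p)}{t_\gamma(p)}=\gamma\log p_1+\int_0^\gamma\{\psi(k\gamma+x)-\psi(\gamma+x)\}\,dx\ \ge\ \gamma\log\frac{k+1}4 .
$$

Since $\tilde g_{\Lambda^*}(p)/g_{\Lambda^*}(p)=\mathbb E[\tilde t_\gamma(p)/t_\gamma(p)\mid p]$, Jensen's inequality yields

$$
\mathrm{KL}(\rho\|\tilde g_{\Lambda^*})\le b-\mathbb E\gamma\,\log\frac{k+1}4\ <\ a:=b-\frac14\log\frac{k+1}4 .
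$$

The density $\tilde g_\Lambda$ is $L^1$-continuous in $\Lambda$ and locally uniformly bounded below on the support of $\rho$. By (S1), the strict inequality holds for $\Lambda$ near $\Lambda^*$. Given $M=k+1$, the law of $\Lambda$ has full support. This proves (S2).

*Step 3: the bound on $\Pi(A_n)$.* Lemma S2 and a union bound over the listings give $\Pi(A_n\cap\{M=k\})\le e^{-bd+o(d)}$.

Now let $M>k$, and let $L$ be a set of $k$ labels. Say that a group *fills* $L$ if it uses only labels in $L$, each with frequency at least $1/(8k)$. On $A_n$, at least half of the groups fill a common set $L$.

Given $M$ and $\gamma_j=\gamma$, the probability that group $j$ fills $L$ is at most each of

$$
\frac kM,\qquad\prod_{i=0}^{n-1}\frac{k\gamma+i}{(k+1)\gamma+i},\qquad64k^2\gamma .
$$

The first two bounds come from the Pólya urn probability of using only labels in $L$. The third is Markov's inequality, since $\hat w_{j,m}\hat w_{j,m'}$ has mean at most $\gamma$ for $m\ne m'$.

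The product is nonincreasing in $\gamma$ and tends to zero for each fixed $\gamma$. Thus the minimum of the last two bounds is at most some $\epsilon_n\to0$, uniformly in $\gamma$. The groups' labels are independent given $(M,\Lambda)$, so

$$
\Pi(A_n\cap\{M>k\})\le\sup_{m>k}\binom mk\,2^d\Big(\frac km\Big)^k\epsilon_n^{d/2-k}\le e^k2^d\epsilon_n^{d/2-k}=o(e^{-bd}).
$$

Lemma S4 gives the first assertion. Populations as in the statement exist for every $k\ge4$, so letting $k\to\infty$ gives $\mathcal C=0$. ∎

### S2.6 Proof of Theorem 5

Suppose that $h$ is strictly stable. For surjective $\sigma$, each sum $\sum_{i:\sigma(i)=l}\xi_iX_{j,i}$ is distributed as $\xi'_lX_{j,1}$ for some $\xi_l'>0$, and these sums are independent. Thus $G_{\sigma,\xi}=G_{{\rm id},\xi'}$. It follows that $D(m)\ge D(k)$ for all $m\ge k$, so $\mathcal M_c=\{k\}$ for every finite $c$. Theorem 2 gives $\mathcal C=\infty$.

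Conversely, suppose that $Y=aX+bX'$ is not distributed as a positive multiple of $X$, for some $a,b>0$. Let $G^{(k)}$ be the law of the normalization of $(Y,X_2,\dots,X_k)$, with independent entries. It has the form $G_{\sigma_*,\xi}$. We claim that, for some $k$, it lies outside the weakly compact set

$$
\mathcal G_k=\{G_{{\rm id},\xi}:\xi\in\Delta_k\}.
$$

Suppose instead that $G^{(k)}=G_{{\rm id},\xi^{(k)}}$ for every $k$. All entries of $\xi^{(k)}$ are positive, because $G^{(k)}$ gives no mass to the boundary. Rescale so that $\xi^{(k)}_2=1$.

Two distinct positive multiples of a positive random variable have distinct laws. Comparing the laws of $p_l/p_2$ therefore gives $\xi^{(k)}_l=1$ for $l\ge2$. Comparing the laws of $p_1/p_2$ shows that $\xi_1^{(k)}$ does not depend on $k$. By (S7), $Y$ is then distributed as $\xi_1^{(2)}X$. This contradiction proves the claim.

Fix such a $k$, and let $g$ be the density of $G^{(k)}$. Let compact sets $O_i$ increase to the interior of $\Delta_k$, and put $\rho_i\propto\mathbf 1_{O_i}\min(g,i)$. These are population densities. Their normalizing constants tend to one, so $\mathrm{KL}(\rho_i\|G^{(k)})\to0$.

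On the other hand, $\liminf_i\inf_{G\in\mathcal G_k}\mathrm{KL}(\rho_i\|G)>0$. Otherwise Pinsker's inequality would make $G^{(k)}$ a total variation limit of members of the weakly closed set $\mathcal G_k$.

For large $i$, the density $\rho_i$ thus has $D(k+1)<D(k)$. Hence $k\notin\mathcal M_c$ for all large $c$, and Theorem 2 gives $\mathcal C<\infty$. ∎

## References

Argiento, R. and De Iorio, M. (2022). Is infinity that far? A Bayesian nonparametric perspective of finite mixture models. *Annals of Statistics*, 50, 2641–2663.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *International Conference on Machine Learning*, 1158–1169.

Colombi, A., Argiento, R., Camerlenghi, F. and Paci, L. (2025). Hierarchical mixture of finite mixtures. *Bayesian Analysis*, 20, 1231–1259. arXiv:2310.20376.

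Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Do, D., Chakraborty, S., Terhorst, J. and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Annals of Probability*, 35, 366–383.

Griffin, J. E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *Journal of the Royal Statistical Society B*, 79, 525–545.

Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*, 27, 2159–2188.

Iwashige, F. and Hashimoto, S. (2025). Bayesian mixture modeling using a mixture of finite mixtures with normalized inverse Gaussian weights. arXiv:2501.18854.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Annals of Statistics*, 49, 182–202.

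Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components. *Dependence Modeling*, 11. arXiv:2205.03384.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15, 3333–3370.

Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. *Journal of the American Statistical Association*, 113, 340–356.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli*, 22, 1535–1571.

Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. PhD thesis, Carnegie Mellon University.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, 73, 689–710.

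Wallach, H. M., Mimno, D. and McCallum, A. (2009). Rethinking LDA: why priors matter. *Advances in Neural Information Processing Systems*, 22.
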